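\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Characterizing When Capacity Scaling Can Destabilize a Processor-Sharing Core Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Virtualized cellular cores cope with massive IoT traffic by scaling their computing capacity at run time. One would expect a core that is stable at its base capacity to remain stable when capacity is added. We prove that this can fail. In our model, Poisson requests trigger $L$ rounds of fixed-cost messages over two or more processor-sharing entities. At constant capacity this is a product-form network, stable whenever each entity has load below one. We study scalers that monitor the messages of the early rounds, add capacity when those recently completed were late, and withdraw it when none has completed for a while. For large $L$, under two explicit inequalities, every such scaler drives the backlog to infinity almost surely. The inequalities hold when the sum of the loads is slightly above one and the monitored fraction of the rounds is not too large. A deterministic schedule that speeds up one entity by an arbitrarily small amount can also cause divergence, with positive probability. If all procedures are allowed, the loads at which scaling can never cause divergence are exactly those whose sum is at most one. We do not quantify how large $L$ must be.
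\end{abstract}

\section{Introduction}

Massive Internet-of-things (IoT) traffic weighs mostly on the control plane of a cellular network. Each small packet triggers a procedure, i.e., a fixed sequence of messages between the Mobility Management Entity (MME) and the other entities of the core. When these entities are virtualized, operators protect the latency of the procedure by scaling their capacity at run time.

Vitale, Chiasserini, Malandrino and Tadesse \cite{vitale} profiled a real core. They found that processing costs are deterministic and that the service policy is well described by processor sharing (PS). They then reduced the core to an M/D/1-PS queue plus a constant delay, and used its stationary behavior to drive a threshold scaling algorithm. Classical theory supports this view as long as capacity is constant: with Poisson requests, the whole PS network has a product form, and its most loaded entity alone decides stability \cite{bcmp,kelly}.

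Scaling, however, makes capacity vary while messages are in service. Relying on stationary formulas then presupposes that such variations are harmless, at least when capacity never drops below a level that is already sufficient. In this paper we show that they need not be. A change of speed can pack the messages in service closer together. If this is repeated over a long procedure, almost all requests end up in one convoy, and only one entity at a time does a significant amount of work. Our main contributions are as follows.

\begin{itemize}
\item[(i)] We identify a class of scalers, driven by the latency or throughput of recently completed messages from the early rounds of a procedure, that only add capacity. For long cyclic procedures, and in an explicit range of parameters, \emph{every} scaler in the class makes the backlog diverge almost surely (Theorem~\ref{th:feedback}). We also find the linear growth rates of backlog and delay on an event of positive probability.
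\item[(ii)] We show that feedback is not necessary. For long procedures and total load slightly above one, a schedule fixed in advance, with arbitrarily small amplitude, causes linear growth with positive probability (Theorem~\ref{th:schedule}).
\item[(iii)] We determine the loads that are safe for all procedures. Scaling replaces the classical condition $\max_j\rho_j<1$ by a threshold at $\sum_j\rho_j=1$ (Theorem~\ref{th:region}). With many entities, instability can thus occur at arbitrarily low utilization.
\end{itemize}

Sec.~\ref{sec:model} introduces the model, and Sec.~\ref{sec:convoy} describes how a convoy evolves. Sec.~\ref{sec:stability} states the theorems, whose proofs are in the appendices. Sec.~\ref{sec:use} discusses their use and their limits. Sec.~\ref{sec:related} reviews earlier work and Sec.~\ref{sec:concl} concludes.

\section{System Model and Preliminaries}\label{sec:model}

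We first describe the core and its procedure, and then the scalers. The main symbols are collected in Table~\ref{tab:not}.

\subsection{Core network and control procedure}

The core has $J\ge2$ entities, of which entity~1 is the MME. It is initially empty, and requests are issued according to a Poisson process of rate $\lambda$. Each request, also called a job, executes the same \emph{procedure}: a finite sequence of messages, each with a fixed entity and a fixed cost. A message starts as soon as the previous one completes. Let $w_j>0$ be the total cost of the procedure at entity $j$, in time units at base capacity. We write
\[
\rho_j=\lambda w_j,\qquad R=\rho_1+\dots+\rho_J .
\]
Except in Theorem~\ref{th:region}, the procedure is \emph{cyclic}. It consists of $L$ rounds, each visiting entities $1,\dots,J$ in this order, and every message at entity $j$ costs $x_j=w_j/L$.

At time $t$, entity $j$ holds $N_j(t)$ messages and serves each at rate $C_j(t)/N_j(t)$. The backlog is $Z(t)=\sum_jN_j(t)$. The end-to-end delay of a request issued at time $t$ is $d(t)$.

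\subsection{Scaling model}

The speeds $C_j(t)$ are measurable, do not anticipate future requests, and satisfy
\[
1\le C_j(t)\le\kappa_j,\qquad \kappa:=\kappa_1\cdots\kappa_J .
\]
Thus, capacity never falls below its base value. An entity that is not scaled has $\kappa_j=1$.

Latency targets typically concern the first part of a procedure, e.g., the establishment of a bearer rather than its release \cite{vitale}. We fix $\alpha\in(0,1)$ and call \emph{monitored} the messages of the first $\lfloor\alpha L\rfloor$ rounds. Given a delay target $\theta>0$ and times $\tau\ge\tau_0>0$, a scaler is \emph{completion-driven} if, for every $j$ and $t$:
\begin{itemize}
\item[(S1)] $C_j(t)=1$ if entity $j$ completed no monitored message in $[t-\tau,t]$;
\item[(S2)] $C_j(t)=\kappa_j$ if entity $j$ completed a monitored message in every subinterval of $[t-\tau,t]$ of length $\tau_0$, and all the monitored messages it completed in $[t-\tau,t]$ had spent more than $\theta$ there.
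\end{itemize}
In all other situations the scaler is unconstrained.

As an example, a controller may periodically collect the monitored messages completed in the last period, and use the extra capacity if and only if the sample is nonempty and its 99th delay percentile exceeds $\theta$. The mean delay, the number of late messages or the throughput can replace the percentile. Bounded actuation lags and cool-down times only increase $\tau$.

\subsection{The product-form benchmark}

Suppose instead that $C_j(t)=\phi_j(N_j(t))$ for fixed functions $\phi_j\ge1$, which includes constant capacity. If $\max_j\rho_j<1$, the network has a stationary law for every procedure. Under this law the $N_j$ are independent, and the probability that $N_j=m$ is proportional to $\rho_j^m/(\phi_j(1)\cdots\phi_j(m))$ \cite{bcmp,kelly,barbour}. We use this fact only for comparison.

\begin{table}[t]
\caption{Table of notations}\label{tab:not}
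\centering
\begin{tabular}{|c|l|}
\hline
Symbol & Meaning\\ \hline
$J$, $L$ & numbers of entities and of rounds\\
$x_j$, $\rho_j$, $R$ & message cost and load at entity $j$; total load\\
$N_j$, $Z$, $d$ & occupancy of entity $j$; backlog; end-to-end delay\\
$C_j$, $\kappa_j$, $\kappa$ & speed of entity $j$; its maximum; product of the maxima\\
$\alpha$, $\theta$, $\tau$, $\tau_0$ & parameters of the scaler\\
$f_j$ & map from arrival time to departure time at entity $j$\\
$g$ & positive solution of $R(1-e^{-g})=g$\\
$H(a)$ & $-a\ln a-(1-a)\ln(1-a)$\\ \hline
\end{tabular}
\end{table}

\section{Convoy Characterization}\label{sec:convoy}

We proceed in two steps: (i) we describe how one entity changes the spacing between messages, and (ii) we add up these changes over the life of a job in a convoy.

\subsection{Spacing between messages}

Let $\bar N_j=\max(N_j,1)$. We call $\int C_j/\bar N_j\,dt$ the \emph{virtual time} of entity $j$; this is the usual time change for PS queues \cite{grishechkin}. Before the start, we regard the core as empty and running at base speed. Virtual time diverges almost surely, because $N_j(t)=O(t)$. We can therefore define $f_j(t)$ by
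\[
\int_t^{f_j(t)}\frac{C_j}{\bar N_j}=x_j .
\]
A message of cost $x_j$ that arrives at time $t$ leaves at time $f_j(t)$. We also apply $f_j$ to fictitious \emph{test jobs}, which are not counted in $N_j$.

\begin{proposition}\label{pr:map}
The map $f_j$ is continuous and strictly increasing. If $I$ and $I'$ are intervals, one of which is the image of the other under $f_j$, then
\begin{equation}\label{eq:map}
\int_{I'}C_j\le\frac{\sup_{I'}\bar N_j}{\inf_I\bar N_j}\int_IC_j,
\qquad\text{hence}\qquad
|I'|\le\kappa_j\,\frac{\sup_{I'}\bar N_j}{\inf_I\bar N_j}\,|I| .
\end{equation}
\end{proposition}
\begin{proof}
In virtual time, $f_j$ is a translation by $x_j$. Hence $\int_IC_j/\bar N_j=\int_{I'}C_j/\bar N_j$.
\end{proof}

In particular, jobs never overtake each other. Moreover, an entity that runs at speed~1 while two messages arrive, and at speed $\kappa_j$ while they leave, contributes a factor $1/\kappa_j$ to their spacing.

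\subsection{Balance over the life of a job}

The following informal picture explains the quantities in our theorems. Suppose that $n$ jobs travel as one tight convoy. A lap over the $J$ entities takes time $n\sum_jx_j$, during which $Rn/L$ new requests join at the back. Each job stays for $L$ laps. If $R>1$, the convoy therefore grows by a factor of about $e^{g/L}$ per lap, where $g>0$ solves
\begin{equation}\label{eq:g}
R(1-e^{-g})=g .
\end{equation}
Note that $g\to0$ as $R\downarrow1$. Consider a job that has completed a fraction $a$ of its rounds. The fractions of the convoy ahead of it and behind it are
\[
y(a)=\frac{e^{-ga}-e^{-g}}{1-e^{-g}},\qquad z(a)=1-y(a).
\]
The job finds $y(a)n$ messages when it reaches an entity and leaves $z(a)n$ behind. At constant speed, each visit thus multiplies the local spacing by $z(a)/y(a)$. The cumulative effect is described by
\[
\Phi(a)=\int_0^a\ln\frac{z(b)}{y(b)}\,db .
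\]

\begin{proposition}\label{pr:phi}
We have $\Phi(1)=g/2$ and, for all $a\in[0,1]$,
\[
\Phi(a)\le\frac{ga}2-H(a),\qquad \Phi(1)-\Phi(1-a)\ge H(a).
\]
\end{proposition}
\begin{proof}
We have $z(a)/y(a)=e^{g/2}\sinh(ga/2)/\sinh(g(1-a)/2)$. Hence $\psi(a)=\Phi(a)-ga/2$ satisfies $\psi(a)=\psi(1-a)$. For $a\le1/2$, the ratio of the hyperbolic sines is at most $a/(1-a)$, so $\psi(a)\le-H(a)$. By symmetry, this holds for all $a$. Finally, $\Phi(1)-\Phi(1-a)=ga/2-\psi(a)$.
\end{proof}

Over a whole procedure, spacings are thus stretched by about $e^{LJg/2}$, which tears a growing convoy apart. Scaling can offset this by a factor $1/\kappa$ in every round in which it acts.

\section{Stability Analysis}\label{sec:stability}

We now make this picture rigorous, first for completion-driven scalers and then for schedules. We then derive the safe load region.

\subsection{Completion-driven scaling}

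Under PS with fixed costs, almost nothing completes while a convoy arrives and waits, and then everything completes late. A completion-driven scaler therefore tends to produce exactly the speed pattern that compresses the convoy. The main difficulty is that some jobs do break away from the front, and could trigger the scaler too early. The proof traces such jobs backward in time, and shows that the monitored ones must have been issued during a very small set of times.

\begin{theorem}\label{th:feedback}
Fix $\lambda$, the costs $w_j$, the factors $\kappa_j$, the parameters $\alpha,\theta,\tau,\tau_0$, and $\delta>0$. Assume that $R>1$ and
\begin{equation}\label{eq:cond}
\frac{Jg}2<\alpha\ln\kappa,\qquad \ln\kappa+\frac{Jg}2<J\,\frac{H(\alpha)}{\alpha}.
\end{equation}
Then there is $L_0$ such that, for the cyclic procedure with any $L\ge L_0$ rounds and for every completion-driven scaler with these parameters, $Z(t)\to\infty$ almost surely. Furthermore, with positive probability, for all large $t$,
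\begin{equation}\label{eq:rates}
\left|\frac{Z(t)}{\lambda t}-(1-e^{-g})\right|\le\delta,\qquad
\left|\frac{d(t)}t-(e^g-1)\right|\le\delta .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:A}.
\end{proof}

For every $\kappa>1$, condition \eqref{eq:cond} holds if we take $\alpha$ small enough and then $R$ close enough to~1. The theorem is of interest when $\max_j\rho_j<1$. In that case the core is stable if the extra capacity is never used, and also if it is always used, but not if it is used on demand.

\subsection{Scheduled scaling}

The next result involves no measurements, and hence no choice of monitored messages.

\begin{theorem}\label{th:schedule}
Fix $\lambda$, the costs $w_j$ and $\delta>0$. Let only the MME be scaled, so that $\kappa=\kappa_1$. Assume that $R>1$ and $Jg/2<\ln\kappa$. For the cyclic procedure with any sufficiently large $L$, there is a deterministic schedule $C_1(t)\in\{1,\kappa\}$ under which \eqref{eq:rates} holds for all large $t$ with positive probability. The schedule switches $O(\ln t)$ times up to time $t$.
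\end{theorem}
\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

\subsection{The safe load region}

The upper limits on $R$ in the above theorems disappear if the procedure may end with a few extra messages. The lower limit is sharp.

\begin{theorem}\label{th:region}
Fix $\lambda$, loads with $\max_j\rho_j<1$, factors $\kappa_j$ with $\kappa_1>1$, and $\theta,\tau,\tau_0$.
\begin{itemize}
\item[(a)] If $R\le1$, then for every procedure with these loads and every scaler, the core is almost surely empty at arbitrarily large times. If $R<1$, the delays also have an exponential tail bound that is uniform over requests, procedures and scalers.
\item[(b)] If $R>1$, there is a procedure with these loads, an initial part of which is monitored, such that $Z(t)\to\infty$ almost surely under every completion-driven scaler. Under each of these scalers, and also under some deterministic schedule, $\liminf_tZ(t)/t>0$ with positive probability.
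\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:C}.
\end{proof}

\section{Model Exploitation and Limits}\label{sec:use}

{\bf Model exploitation.} Table~\ref{tab:ex} evaluates \eqref{eq:cond} in three cases. In the measurements of \cite{vitale}, each other entity needs at most 13\% of the operations of the MME. With a single peer at that level, $R=1.13\rho_1$, and the first row covers all MME loads from $0.885$ to~$1$. For long procedures, such a lightly loaded peer therefore cannot be replaced by a constant delay. With four equally loaded entities, the last row covers utilizations strictly between 25\% and 34\%.

\begin{table}[t]
\caption{Total loads covered by Theorem~\ref{th:feedback}}\label{tab:ex}
\centering
\begin{tabular}{|c|l|c|c|}
\hline
$J$ & Extra capacity & $\alpha$ & Total load\\ \hline
2 & $+100\%$ at the MME & 0.5 & $1<R<1.18$\\
2 & $+10\%$ at the MME & 0.95 & $1<R<1.04$\\
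any & $+100\%$ at each entity & 0.5 & $1<R<1.38$\\ \hline
\end{tabular}
\end{table}

Two design rules follow. A guarantee that covers all procedures and all scalers requires dimensioning the entities as if they shared one processor. To keep the larger region $\max_j\rho_j<1$, it is enough to make the speed of each entity a function of its own current occupancy.

{\bf Limits.} We do not estimate $L_0$, and we do not claim that the short 3GPP procedure studied in \cite{vitale} is unstable. The algorithm used there follows the offered traffic, so it is not completion-driven. Our proof starts the convoy from a rare event, and gives no useful estimate of the time to onset. It also uses deterministic costs and $\alpha<1$. Scalers that monitor every round, or that hold their extra capacity indefinitely when nothing completes, are not covered by Theorem~\ref{th:feedback}.

\section{Related Work}\label{sec:related}

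A first body of work concerns PS at constant or occupancy-dependent speed. Product forms and their insensitivity to the cost distributions are established in \cite{bcmp,kelly,barbour}. The M/D/1-PS delay tail used in \cite{vitale} is due to \cite{egorova}. For renewal input, stability of subcritical PS networks follows from \cite{bramson96} when costs are exponential, and the appendix of \cite{bramson21} extends this to mixtures of Erlang laws. These results do not cover speeds that depend on time or on past measurements. A recent study \cite{pujol} observes that a hysteretic autoscaler breaks detailed balance in a single queue.

A second body of work shows that underloaded networks can be unstable, under priorities \cite{lukumar,rybko}, under FIFO \cite{bramson94}, or under LIFO with non-Poisson input \cite{bramson21}. Our proof shares their general plan of an induction over growing cycles. The passage from positive probability to almost sure divergence follows the one in \cite{bramson21}. The closest results are \cite{bramson94b,dai}, which show that stability need not be monotone in the constant service rates, for FIFO networks and for the global stability of a fluid network, respectively. Also related is \cite{andrews}, where adversarial rate-limited traffic destabilizes FIFO at arbitrarily low load. Our network, by contrast, has Poisson input and, when $\max_j\rho_j<1$, is stable for \emph{every} constant choice of the allowed speeds.

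Finally, speedup can be counterproductive when it causes rework \cite{chan}, and feedback effects such as retries can sustain overload in distributed systems \cite{huang}. In our model no work is added or lost, and no capacity is degraded. To the best of our knowledge, this is the first proof that added capacity alone can destabilize a product-form PS network.

\section{Conclusions}\label{sec:concl}

We showed that the stationary behavior of a PS core at each capacity level does not determine its behavior under scaling. For long procedures with fixed costs, capacity added in response to late completions can hold the requests in one growing convoy, even though every entity is underloaded. In the worst case over procedures, the threshold is set by the total load rather than by the bottleneck. It remains open how few rounds suffice, and whether the instability persists when all rounds are monitored.

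\appendices

\section{Proof of Theorem~\ref{th:feedback}}\label{app:A}

\subsection{Conventions}

We choose the time unit so that $\lambda=1$, hence $x_j=\rho_j/L$. Since $H(a)/a$ is decreasing, Proposition~\ref{pr:phi} and \eqref{eq:cond} give a constant $c>0$ such that, for $0\le a\le\alpha$,
\begin{equation}\label{eq:neg}
a\ln\kappa+J\Phi(a)\le-ca,\qquad a\ln\kappa-J\big(\Phi(1)-\Phi(1-a)\big)\le-ca .
\end{equation}
Fix $\varepsilon>0$ so small that
\begin{equation}\label{eq:eps}
(\alpha-4\varepsilon)\ln\kappa>\frac{Jg}2,\qquad
\kappa\frac{z(2\varepsilon)}{y(2\varepsilon)}<\frac14,\qquad
\kappa\frac{y(1-2\varepsilon)}{z(1-2\varepsilon)}<\frac14 .
\end{equation}
We then choose $\beta$ small, $L$ large given $\beta$, and $\nu$ large given both. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $\varepsilon$ and on the fixed parameters, but not on $\beta$, $L$, $\nu$ or the stage of the induction. We write $o(1)$ for a quantity bounded, with the same uniformity, by a function of $\beta$ that vanishes as $\beta\to0$.

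\subsection{Starting a convoy}

Put $c_k=\nu e^{gk/L}$ for $k<0$. We say that the core is \emph{seeded} at time~0 if it contains only batches $k=-L+1,\dots,-1$ with the following properties. Batch $k$ has $\lfloor c_k\rfloor$ jobs, which start round $1-k$ during $[-x_1/(2\kappa),0]$. Older batches come first, and the last job starts its round exactly at time~0.

An empty core becomes seeded, after a shift of the time origin, with probability bounded away from zero. Indeed, let the oldest batch be issued within a time $\eta$. Whenever the last job of the newest batch returns to entity~1, let the next batch be issued within a time $\eta$, and let no other request be issued. Time~0 is the return of the last job of batch $-1$. If $Z^*$ is the total number of these jobs, each visit multiplies their spread by at most $\kappa Z^*$, by \eqref{eq:map}. Hence a small enough $\eta$ works. Each waiting time is at most $RZ^*$, so the strong Markov property of the Poisson process gives a lower bound on the probability that does not depend on the scaler.

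Let $A(t)$ count the requests in $(0,t]$. Call an inter-request gap \emph{long} if it exceeds $L^2$, the first gap starting at~0. Let $G$ be the event that, for all $t\ge0$,
\begin{itemize}
\item $|A(t)-t|\le(t+\nu)^{2/3}$, and
\item the long gaps that meet $[0,t]$ have total length at most $e^{-L^2/2}(t+\nu)$.
\end{itemize}
Long gaps cover an asymptotic fraction $(1+L^2)e^{-L^2}$ of the time. By the strong law and the law of the iterated logarithm, $G$ has probability at least $1/2$ for large $\nu$. It is independent of the past. From now on we assume that the core is seeded and that $G$ holds, and we argue deterministically.

\subsection{Markers, pieces and cohorts}

\emph{Hops.} Hop $s=kJ+j-1$ is the visit of the convoy to entity $j$ in \emph{lap} $k\ge0$. Once a real or test job is assigned to a hop, its arrival times at later hops follow by applying $f_1,\dots,f_J$ cyclically. The order of arrival is then the same at all hops, and ``ahead'' and ``behind'' refer to this order. The seeded jobs start at hop~0.

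\emph{Markers.} Let $M=J(L-1)$. Markers are test jobs numbered $i\ge-M$, and $p_i(s)$ is the arrival time of marker $i$ at hop $s$. Cut batch $k<0$ into $J$ consecutive groups of almost equal size, numbered $kJ,\dots,kJ+J-1$. Marker $i<0$ starts with the last job of group $i$. For a hop $s$ in lap $k\ge0$, define recursively
\[
u_s=p_{s-M}(s),\quad v_s=p_{kJ-1}(s),\quad t_k=u_{kJ},\quad c_k=t_{k+1}-t_k .
\]
For every integer $k$, put $n_k=c_{k-L}+\dots+c_{k-1}$. For $k\ge0$ and $1\le j\le J$, marker $kJ+j-1$ is \emph{launched} at hop $kJ$, at time $t_k+jx_1n_k/(2\kappa J)$. We call $W_s=[u_s,v_s]$ the \emph{window} of hop $s$. It loses one marker at the front at every hop, and gains $J$ at the back in every lap.

\emph{Pieces.} Piece $i$ is the interval $P_i(s)=(p_{i-1}(s),p_i(s)]$. The \emph{age} of marker $i$, and of piece $i$, at hop $s$ is $\max(s-i,0)/(JL)$. The \emph{natives} of piece $i<0$ are the jobs of group $i$. The natives of a piece $i\ge0$ launched in lap $k$ are the requests issued in $P_i(kJ)$, assigned to hop $kJ$. The natives of all pieces in $W_s$ do make hop $s$, since they are at most in round $L$.

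\emph{Cohorts.} Cohort $k<0$ is batch $k$. Cohort $k\ge0$ consists of the requests issued in $(v_{kJ},\,t_{k+1}-\beta x_1n_k]$, assigned to hop $kJ$. The jobs of cohorts $k-L+3,\dots,k-3$ are \emph{regular} in lap $k$.

We prove the following properties, where $s$ is a hop of lap $k$.
\begin{itemize}
\item[(A$_s$)] $|W_s|\le\sqrt\beta\,n_k/L$, and the pieces of $W_s$ of age at least $1/2$ have total length at most $n_k/L^3$.
\item[(B$_k$)] During $[t_k,t_k+3Rn_k/L]$, the core holds at most $\beta n_k$ jobs that are not regular in lap $k$.
\item[(C$_k$)] $|c_k-Rn_k/L|\le\beta^{1/3}n_k/L$.
\item[(D$_k$)] From lap $k+1$ on, cohort $k$ travels between markers $kJ-1$ and $(k+1)J$.
\end{itemize}
For negative indices, (C) and (D) hold by construction, the latter whenever its markers exist. Properties (A$_0$) and (B$_0$) also hold, since only $O(n_0/L)$ jobs are counted in (B$_0$).

Now fix a hop $s$. Assume (A) up to hop $s$, (B) up to the lap of $s$, (C) up to one lap earlier, and (D) up to two laps earlier. In Steps 1--6, $\sigma\le s$ is any hop, $k$ is its lap and $j$ is its entity. We abbreviate
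\[
n=n_k,\quad x=x_j,\quad N=\bar N_j,\quad C=C_j,\quad E=e^{-L^2/3}n .
\]

\subsection{The induction}

{\bf Step 1: sizes.} Let $g_\pm=g\pm\beta^{1/4}$. We claim that $e^{g_-/L}\le n_i/n_{i-1}\le e^{g_+/L}$ for $i\le k$. This is clear for $i\le0$. For $0\le i<k$, property (C) gives
\[
\frac{n_{i+1}}{n_i}-1=\frac{c_i-c_{i-L}}{n_i}
=\frac1L\Big(R\big(1-n_{i-L}/n_i\big)+O(\beta^{1/3})\Big).
\]
The claim follows by induction, because $b\mapsto R(1-e^{-b})-b$ has a negative derivative at its zero $g$.

Consequently, $n_{k-l}=(e^{-gl/L}+o(1))n$ for $0\le l\le 2L$, and $t_k+\nu=O(n)$. On $G$, the number of requests in any interval considered below thus differs from its length by $O(n^{2/3})$. We obtain the following counts.
\begin{itemize}
\item Each piece of $W_\sigma$ has $\Omega(n/L)$ natives.
\item There are $(1+O(\sqrt\beta))n$ regular jobs.
\item By (D), $(y(a)+o(1))n$ regular jobs are ahead of a marker of age $a$, and $(z(a)+o(1))n$ are behind it.
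\end{itemize}
Also by (D), all regular jobs lie between markers $\sigma+2-M$ and $(k-2)J$. In particular, they travel within the windows in lap $k$ and, if $k\ge1$, in lap $k-1$.

{\bf Step 2: the convoy gathers at one entity.} At most $\kappa(t-u_\sigma)/x$ messages of cost $x$ can both arrive and leave during $[u_\sigma,t]$. By (A), this is $O(\sqrt\beta\,n)$ for $t\in W_\sigma$, and $O(n/L^2)$ if $t$ belongs to a piece of age at least $1/2$. Consider a piece $i\ge\sigma+2-M$ of $W_\sigma$, of age $a$. Counting either the regular jobs ahead of it or the natives of the earlier pieces of $W_\sigma$, we get
\begin{equation}\label{eq:low}
\inf_{P_i(\sigma)}N\ge(y(a)-o(1))\,n,\qquad
\inf_{P_i(\sigma)}N=\Omega\Big(\frac{i-1-\sigma+M}{L}\,n\Big).
\end{equation}
For $a<1/2$, the second bound follows from the first.

By \eqref{eq:low} and (A), the virtual time from $p_{\sigma+1-M}(\sigma)$ to $v_\sigma$ is $O(L^{-2})+O(\sqrt\beta/L)=O(\sqrt\beta)\,x$. Marker $\sigma+1-M$ leaves at time $u_{\sigma+1}$. Hence $u_{\sigma+1}>v_\sigma$, and all regular jobs are at entity $j$ during $[v_\sigma,u_{\sigma+1})$. With (B), this gives
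\begin{equation}\label{eq:stay}
\int_{v_\sigma}^{u_{\sigma+1}}C=(1+O(\sqrt\beta))\,xn .
\end{equation}
Applying this hop by hop, with $C\ge1$, shows that we never leave the time range of (B$_k$). If $\sigma<s$, that range also contains $u_{\sigma+2}$. We record two consequences:
\begin{itemize}
\item[(Q)] The interval $[v_\sigma,u_{\sigma+1})$ has length $\Omega(n/L)$. During it, every entity $j'\ne j$ holds at most $\beta n$ jobs, so a test job needs at most time $\beta x_{j'}n$ to cross it.
\end{itemize}

The markers launched in lap $k$ reach hop $\sigma$ during $(v_\sigma,u_{\sigma+1})$. For $\sigma=kJ$, this follows from their launch times and \eqref{eq:stay}. For later hops of the lap, they reach hop $\sigma-1$ before $u_\sigma\le v_\sigma$, so by (Q) they finish it by time $v_\sigma+O(\beta)n/L$. Thus \eqref{eq:low} holds for their pieces too.

{\bf Step 3: occupancy ratios.} For $\sigma+2-M\le i<(k+1)J$, let
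\[
r_i(\sigma)=\sup_{P_i(\sigma+1)}N\Big/\inf_{P_i(\sigma)}N ,
\]
and let $a$ be the age of piece $i$ at hop $\sigma$. Since $Z\le2n$, \eqref{eq:low} gives $r_i(\sigma)=O(L)$, and $r_i(\sigma)=O(1)$ if $a\le\varepsilon$.

If $\sigma<s$, we can say more. By Step~2, $P_i(\sigma+1)$ ends before $u_{\sigma+2}$, and no regular job returns to entity $j$ before that time. The regular jobs present during $P_i(\sigma+1)$ are therefore behind marker $i-1$. Hence the numerator is at most $(z(a)+o(1))n$, and at most $\beta n$ if $i\ge kJ$.

Now follow a piece $i\ge0$ from its launch, over hops before $s$. Its ratio is $O(\beta)$ in its first two hops. By \eqref{eq:eps}, we have $\kappa r_i\le1/2$ while its age is at most $\varepsilon$. Summing over its hops until it reaches age $a$,
\begin{equation}\label{eq:sum}
\sum\ln r_i\le JL\,(\Phi(a)+o(1)).
\end{equation}
This is a Riemann sum. The singularity at age~1 is harmless: by the second bound in \eqref{eq:low}, ages above $1-b$ contribute at most $O(b\ln(1/b))L$ for any small fixed $b$.

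We apply \eqref{eq:map} to subintervals, noting that the factors $\kappa_j$ multiply to $\kappa$ over a lap. Together with \eqref{eq:neg} and \eqref{eq:sum}, this gives, whatever the speeds:
\begin{itemize}
\item[(L)] If piece $i\ge0$ has age in $[\varepsilon,\alpha]$ at hop $\sigma\le s$, then the map from its launch interval onto $P_i(\sigma)$ has Lipschitz constant $e^{-\Omega(L)}$.
\end{itemize}

{\bf Step 4: base speed while the convoy arrives and waits.} Let $I\subset[u_\sigma,u_{\sigma+1})\cap(0,\infty)$ be an interval on which $N=\Omega(n)$. We claim that
\begin{equation}\label{eq:base}
\int_IC\le(1+O(\beta))|I|+E .
\end{equation}

We count the monitored messages that entity $j$ completes in $I$. Seeded jobs in monitored rounds travel within the windows, so they contribute none. For the other jobs, put $I_{-1}=I$, and let $I_m$ be the preimage of $I_{m-1}$ under the map of hop $\sigma-m$, with hops read modulo $J$ if negative. A job that completes a monitored message in $I$ was issued in $I_m$ for some $0\le m<\alpha JL$.

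Let $q=\sigma+1-M$. Since $I$ precedes $u_{\sigma+1}=p_q(\sigma+1)$, the interval $I_m$ precedes $p_q(\sigma-m)$ for $m\le\sigma$. If $\sigma\le m<\alpha JL$, then $q<0$ and $I_m$ lies in negative time, so it can be ignored. For the remaining $m$,
\begin{equation}\label{eq:trap}
I_m\subset\big(v_{\sigma-m-1},\,p_q(\sigma-m)\big).
\end{equation}
The lower bound follows by induction on $m$. By (Q), a test job that reaches the entity of hop $\sigma-m$ at time $v_{\sigma-m-1}$ leaves it before $u_{\sigma-m}$, whereas $I_{m-1}$ does not start before $u_{\sigma-m}$.

Let $a_m=(M-1-m)/(JL)$ be the age of marker $q$ at hop $\sigma-m$, and let $n'$ be the value of $n$ at that hop. Consider the entity of that hop. By \eqref{eq:trap} and (Q), any regular job it holds during $I_m$ is ahead of marker $q$. Its occupancy on $I_m$ is thus at most $(y(a_m)+o(1))n'$, and at most $\beta n$ if $m=0$. For $m\ge1$, we have $I_{m-1}\subset(v_{\sigma-m},p_q(\sigma-m+1))$. Throughout $I_{m-1}$, the entity therefore holds all the regular jobs behind marker $q$. By \eqref{eq:map},
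\[
|I_0|=O(\beta)|I|,\qquad
|I_m|\le\kappa_{j'}\,\frac{y(a_m)+o(1)}{z(a_m)-o(1)}\,|I_{m-1}| ,
\]
where $j'$ is that entity. Here $z(a_m)$ is bounded away from zero, because $\alpha<1$.

For $1\le m\le\varepsilon JL$, the factor is at most $1/2$, by \eqref{eq:eps}. For $m=bJL$ with $\varepsilon\le b\le\alpha$, the product of the first $m$ factors is at most
\[
\exp\Big(L\big[b\ln\kappa-J(\Phi(1)-\Phi(1-b))+o(1)\big]\Big)=e^{-\Omega(L)},
\]
by \eqref{eq:neg}. The relevant intervals $I_m$ thus have total length $O(\beta)|I|$. Hence at most $O(\beta)|I|+O(Ln^{2/3})$ monitored messages complete in $I$. By (S1), $C=1$ on $I$, except during its first $\tau$ time units and within $\tau$ after these completions. This proves \eqref{eq:base}.

{\bf Step 5: full speed while the convoy leaves.} Let $\sigma<s$, and let piece $i\ge0$ have age in $[\varepsilon,\alpha-\varepsilon]$ at hop $\sigma$. We claim that
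\begin{equation}\label{eq:full}
\int_{P_i(\sigma+1)}C\ge\kappa_j|P_i(\sigma+1)|-E .
\end{equation}
The natives of this piece are monitored. Every monitored message that completes in $P_i(\sigma+1)$ arrived in $W_\sigma$, so its delay is $\Omega(n/L)>\theta$.

Suppose that $[t-\tau,t]\subset P_i(\sigma+1)$ and $C(t)<\kappa_j$. By (S2), some subinterval of $[t-\tau,t]$ of length $\tau_0$ contains no completion of a native. By (L), its preimage in the launch interval is longer than $L^2$. This preimage contains no request, so it lies in a long gap $\Gamma$. Again by (L), each such $\Gamma$ accounts for a set of times $t$ of measure at most $|\Gamma|+\tau\le2|\Gamma|$. On $G$, the total measure is $O(e^{-L^2/2}n)$. This proves \eqref{eq:full}.

{\bf Step 6: lengths of the pieces.} Combine \eqref{eq:map}, \eqref{eq:base} and \eqref{eq:full}. For $\sigma<s$ and a launched piece $i\ge\max(0,\sigma+2-M)$ of age $a$,
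\[
|P_i(\sigma+1)|\le\varphi\,r_i(\sigma)\,|P_i(\sigma)|+O(L)E,\qquad
\varphi=\begin{cases}
(1+O(\beta))/\kappa_j,&\varepsilon\le a\le\alpha-\varepsilon,\\
1+O(\beta),&\alpha-\varepsilon<a\le1-\varepsilon,\\
\kappa_j,&\text{otherwise.}
\end{cases}
\]
By \eqref{eq:sum}, the product of the factors $\varphi r_i$ up to an age $a\ge\alpha$ is at most
\[
\exp\Big(L\big[J\Phi(a)-(\alpha-4\varepsilon)\ln\kappa+o(1)\big]\Big)=e^{-\Omega(L)},
\]
where we used $\Phi(a)\le g/2$ and \eqref{eq:eps}. Every factor is $O(L)$, so the additive errors contribute at most $e^{O(L\ln L)}E\le e^{-L}n$. Likewise, a piece $i<0$ starts with length at most~1, and stays shorter than $e^{O(L\ln L)}\le e^{-L}n$. Smaller ages are covered by Step~3.

At every hop $\sigma\le s$, each piece $i>\sigma-M$ already defined therefore satisfies
\begin{equation}\label{eq:len}
|P_i(\sigma)|\le\begin{cases}
e^{-\Omega(L)}\,n,&\text{if $i<0$ or its age is at least $\varepsilon$,}\\
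O\big(\beta^{\min(m,2)}2^{-m}\big)\,n/L,&\text{otherwise,}
\end{cases}
\end{equation}
where $m$ is the number of hops completed since its launch. Since $J\ge2$, this implies
\begin{equation}\label{eq:win}
|W_{kJ}|=O(\beta^2)\,n_k/L\qquad\text{for }0\le kJ\le s .
\end{equation}

{\bf Step 7: closing the induction.} Let now $k$ be the lap of $s$, and $n=n_k$. Each piece $i\ge0$ of $W_{s+1}$ had completed at least one hop when it reached hop $s$. At hop $s$, its length is multiplied by $O(1)$ if its age is at most $\varepsilon$. For any piece of $W_{s+1}$, the multiplier is $O(L)$. By \eqref{eq:len}, $|W_{s+1}|=O(\beta)n/L$, and the pieces of age at least $1/2$ have total length $e^{-\Omega(L)}n$. This proves (A$_{s+1}$). If $s+1=(k+1)J$, three more properties must be checked.

\emph{Property} (C$_k$). Apply \eqref{eq:stay} and \eqref{eq:base} to $(v_\sigma,u_{\sigma+1})$ for each hop of lap $k$, and add the lengths of the windows. This gives $c_k=(1+O(\sqrt\beta))Rn/L$.

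\emph{Property} (D$_{k-1}$), for $k\ge1$. Cohort $k-1$ is behind marker $(k-1)J-1$ by definition. By (Q) at hop $kJ-1$, a test job issued at time $t_k-\beta x_1n_{k-1}$ leaves entity~1 by time $t_k$. By (Q) at hop $kJ$, it is back at entity~1 by time $v_{kJ}+\beta Rn/L$, which precedes the launch of marker $kJ$. The whole cohort is ahead of this test job.

\emph{Property} (B$_{k+1}$). Batches older than $k-L$ have left by time $v_{kJ}<t_{k+1}$. If $k\ge L$, so have all requests issued by time $v_{(k-L)J}$, because marker $(k-L)J-1$ reaches hop $kJ$ by time $t_k$. Each job to be counted is therefore of one of three kinds:
\begin{itemize}
\item it belongs to one of $O(1)$ cohorts;
\item it was issued after $t_{k+1}-\beta x_1n$;
\item it was issued between two cohorts, in $(t_i-\beta x_1n_{i-1},\,v_{iJ}]$ for some $i$ with $\max(1,k-L)\le i\le k$.
\end{itemize}
The first two kinds contribute $O(n/L)$ jobs. By \eqref{eq:win} and (C), the third contributes at most
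\[
\sum_i\Big(\beta\rho_1\frac{n_{i-1}}L+O(\beta^2)\frac nL+O(n^{2/3})\Big)\le\beta\Big(\frac{\rho_1}R+o(1)\Big)n .
\]
Since $\rho_1<R$, the total is below $\beta n_{k+1}$. This completes the induction.

\subsection{Conclusion}

During lap $k$ we have $Z(t)=(1+o(1))n_k$. By Step~1, for large $k$,
\[
t_k=\sum_{m\ge0}n_{k-mL}+O(n_0)=\frac{1+o(1)}{1-e^{-g}}\,n_k .
\]
Jobs leave in the order in which they were issued. A request issued in lap $k$ comes after cohort $k-1$ and before cohort $k+1$, so it leaves between $t_{k+L-4}$ and $t_{k+L+2}$. Both times equal $(e^g+o(1))t_k$. For small $\beta$, this proves \eqref{eq:rates} with positive probability.

Finally, let $B$ be the event $Z(t)\to\infty$, and let $\mathcal F_t$ be the history up to time $t$. If $Z(t)\le m$, the core empties provided that no request is issued for a time $mR$. It may then become seeded, after which $G$ may hold. Our argument did not use the earlier state of the scaler. Hence there is $\pi_m>0$ such that $\mathbb P(B\mid\mathcal F_t)\ge\pi_m$ on $\{Z(t)\le m\}$. By L\'evy's zero--one law, $\mathbb P(B\mid\mathcal F_t)\to0$ almost surely outside $B$. But outside $B$ there is an $m$ with $Z(t)\le m$ at arbitrarily large rational times. Therefore $\mathbb P(B)=1$. \qed

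\section{Proof of Theorem~\ref{th:schedule}}\label{app:B}

We use the construction of Appendix~\ref{app:A}, with only the last two conditions of \eqref{eq:eps}. Steps 1--3, except for (L), use neither (S1)--(S2) nor \eqref{eq:cond}. Step~7 needs only the lap lengths and \eqref{eq:len}, which we now derive from the schedule.

Keep the base speed while the core is being seeded. As $\eta\to0$, the duration of this phase tends to a deterministic value. We may thus fix the schedule in advance, up to a shift of at most one time unit, which is absorbed by the error terms below.

Let $\gamma=\beta^{2/5}$ and $c_k^*=c_k$ for $k<0$. For $k\ge0$, define
\[
n_k^*=\sum_{i=k-L}^{k-1}c_i^*,\qquad c_k^*=\frac{(R-\gamma)n_k^*}L,\qquad t_k^*=\sum_{i=0}^{k-1}c_i^*,\qquad
b_k=t_k^*+x_1n_k^*-\frac{\kappa\gamma\,n_k^*}{(\kappa-1)L}.
\]
The MME runs at speed $\kappa$ on the intervals $[b_k,\ t_k^*+(x_1+x_2/2)n_k^*]$, and at speed~1 otherwise. As in Step~1, $t_k^*$ grows geometrically. For fixed $L$, there are thus $O(\ln t)$ switches up to time $t$.

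We add to the induction hypothesis that $e_k=t_k-t_k^*$ satisfies $|e_k|\le\beta^{9/20}n_k/L$. Then
\[
n_k-n_k^*=e_k-e_{\max(0,k-L)}=O(n_k/L).
\]
Hence the MME runs at base speed from $t_k$ until $b_k$. This period includes $W_{kJ}$ and the launches of lap $k$. Solving \eqref{eq:stay} at hop $kJ$ gives
\[
u_{kJ+1}=b_k+\frac{\gamma\,n_k^*}{(\kappa-1)L}+\frac{e_k}\kappa+O(\sqrt\beta)\frac{n_k}L .
\]
The second term dominates the last two. Therefore, once (A$_{kJ+1}$) holds, the MME runs at speed $\kappa$ throughout $W_{kJ+1}$. The other entities always run at speed~1, so adding their hops yields
\[
e_{k+1}=e_k/\kappa+O(\sqrt\beta)\,n_k/L .
\]
Since $\kappa>1$, this propagates the bound on $e_k$. It also gives (C$_k$), because $c_k=c_k^*+e_{k+1}-e_k$.

In Step~6 we can now take $\varphi=1/\kappa$ at every MME hop of a piece except its first, and $\varphi=1$ at all its other hops, with no additive error. By \eqref{eq:sum} and Proposition~\ref{pr:phi}, the product of the factors up to an age $a\ge\varepsilon$ is at most
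\[
\exp\Big(L\big[a(Jg/2-\ln\kappa)+o(1)\big]\Big)=e^{-\Omega(L)} .
\]
Thus \eqref{eq:len} holds, and the rest of the proof of \eqref{eq:rates} is unchanged. \qed

\section{Proof of Theorem~\ref{th:region}}\label{app:C}

\emph{Part (a).} The total unfinished work in the core jumps by $\sum_jw_j$ at each request, and decreases at rate at least~1 while positive. It is therefore at most the workload of an M/D/1 queue with load $R$ and the same arrivals. The core is empty whenever that queue is, which happens at arbitrarily large times if $R\le1$. Each delay is at most the residual busy period of that queue at the corresponding arrival. If $R<1$, this is stochastically bounded by its stationary version, which has an exponential tail.

\emph{Part (b).} Take $\lambda=1$. Let $J'\ge2$ be the least index with $\rho_1+\dots+\rho_{J'}>1$. Choose $\alpha$ small, and then $\rho'\in(0,\rho_{J'})$ such that
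\[
R'=\rho_1+\dots+\rho_{J'-1}+\rho'
\]
is slightly above~1. The assumptions of Theorems~\ref{th:feedback} and~\ref{th:schedule} then hold for entities $1,\dots,J'$ with loads $\rho_1,\dots,\rho_{J'-1},\rho'$.

Our procedure consists of $L$ rounds with these loads, a \emph{closing} message of cost $\rho_{J'}-\rho'$ at entity $J'$, and one message of cost $\rho_j$ at each entity $j>J'$. The added messages are not monitored. We apply Appendices~\ref{app:A} and~\ref{app:B} to the first $J'$ entities, counting jobs in their closing message as not regular. Only the proof of (B$_{k+1}$) is affected.

We claim that, for a large constant $K$, no busy period of entity $J'$ that starts after time~0 in some lap $i\le k+1-K$ lasts until $t_{i+K}$. Write $n=n_i$. Such a busy period would process at least $(K-1)(1-o(1))R'n/L$ units of work by time $t_{i+K}$. We bound the work that can arrive in the meantime.
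\begin{itemize}
\item At most $(1+o(1))n$ jobs are present at some time in $[t_i,t_{i+K}]$. By monotonicity of the maps $f_j$, the cyclic visits of each job to entity $J'$ interlace with those of a marker that stays within the windows. Each job thus makes at most $K+O(1)$ such visits, of cost $\rho'/L$ each.
\item A request issued in lap $l$, or belonging to batch $l$, finishes its rounds in a lap $l+L+O(1)$, as far as the induction has progressed. Hence at most $(K+O(1))(1+o(1))R'n/L$ closing messages arrive.
\end{itemize}
Since $R'>1$, the total work is at most $(K+O(1))(1+o(1))\rho_{J'}R'n/L$. As $\rho_{J'}<1$, this proves the claim for large $K$ and small $\beta$.

Entity $J'$ is empty at time~0. By the claim, it is therefore empty at some time in $[t_{\max(0,k+1-K)},t_{k+1}]$. The closing messages thus add only $O(K)$ laps' worth of requests, i.e., $O(n_k/L)$ jobs, to the count in (B$_{k+1}$). The induction closes as before, and the backlog of the first $J'$ entities grows linearly with positive probability. For completion-driven scalers, the zero--one argument of Appendix~\ref{app:A} again gives $Z(t)\to\infty$ almost surely. \qed

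\end{document}
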